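# Sharp bounds on the positivity of the second variation for bang–bang controls with many switchings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Osmolovskii and Maurer (2007) identified the quadratic form in the second order conditions for a bang-bang control with the Hessian of a finite-dimensional problem in the switching times. We study how positive this form can be when the number $s$ of switchings grows, while the state dimension, the number of vertices of the control set, the horizon, the multipliers and the derivatives of the data stay bounded. For $C^2$ data the coercivity constant is $O(s^{-1})$. For $C^4$ data and a scalar control satisfying the minimum principle it is $O(s^{-3})$. Neither bound requires a unique multiplier. If the form has bounded negative index, its $j$-th largest eigenvalue is at most $Cs/j^2$ in the first case and $Cs/j^4$ in the second. Strict strong local minimizers of two fixed polynomial systems attain these orders for $j\le s/2$. They also attain the coercivity bounds when variations are measured by arc lengths.

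**Keywords:** bang–bang control, second order sufficient conditions, induced optimization problem, coercivity constant, eigenvalues of the Hessian.

## 1. Introduction

The second order test for a bang-bang control asks for the positivity of a quadratic form in finitely many variables. One version of the form is given in Milyutin and Osmolovskii (1998). Another, due to Agrachev, Stefani and Zezza (2002), comes from the induced problem, whose unknowns are the switching times. Osmolovskii and Maurer (2005, 2007) proved that the two versions agree, and expressed the Hessian of the induced problem through first order variations. In practice the Hessian is computed approximately, often with the arc lengths as variables; see Maurer, Büskens, Kim and Kaya (2005). The test is then conclusive only if the form is positive by a margin larger than the error. This suggests strengthening the positivity condition to a quantitative one.

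We show how far such a strengthening can go. Keep the state dimension, the number of vertices, the horizon, the multipliers and the derivatives of the data bounded. With $s$ switchings and $C^2$ data, the margin is at most $C/s$. For a scalar control satisfying the minimum principle and $C^4$ data, it is at most $C/s^3$. If the negative index is bounded, as at a local minimizer with a unique normalized multiplier, these estimates extend to the bounds $Cs/j^2$ and $Cs/j^4$ for the $j$-th largest eigenvalue. Nothing is assumed about the spacing of the switching times or about nonvanishing of Lie brackets. The eigenvalue bounds cannot be improved even for polynomial systems. One consequence is that a Hessian can be too positive: at a stationary point of a scalar induced problem with such data, a margin above $C/s^3$ shows that the multiplier violates the minimum principle.

Earlier work on the bang-bang form concerns its sign or index; see Agrachev and Motta (2026) for a recent general treatment. Agrachev and Gamkrelidze (1990), Agrachev and Sigalotti (2003) and Sigalotti (2005) use the index to bound the number of switchings under nondegeneracy conditions on brackets. Section 4 is a quantitative argument in that tradition. The closest spectral results known to us are those of Agrachev (2019) and Baranzini (2023). They give asymptotics for the compact part of the second variation along one regular extremal, and do not treat switching times. We borrow from Agrachev (2019) the combination of time subdivision and the minimax principle. Transferring time between arcs with equal controls is a device from two-step nilpotent groups; see Stoll (1998).

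Section 2 fixes the assumptions, and Section 3 gives two representations of the form. The margin is estimated in Section 4 (Theorem 4.1) and the spectrum in Section 5 (Theorem 5.1). Section 6 contains the examples (Theorem 6.1) and states one case that remains open.

## 2. Review of the induced problem and standing assumptions

Consider the problem of minimizing $J(t_0,x(t_0),t_1,x(t_1))$ subject to

$$\dot x=f(t,x,u)=a(t,x)+B(t,x)u,\qquad x\in\mathbb R^n,\quad u\in U,$$

and to endpoint constraints $F\le0$, $K=0$. All data are at least $C^2$, and $U$ is a convex polyhedron with $r$ vertices.

Fix a trajectory $(x,u)$ with switching times $\tau_1<\dots<\tau_s$ in $(t_0,t_1)$, and put $\tau_0=t_0$, $\tau_{s+1}=t_1$. On the arc $\Delta_i=(\tau_{i-1},\tau_i)$, of length $\ell_i$, the control equals a vertex $u^i$, with $u^i\ne u^{i+1}$. The arcs with $2\le i\le s$ are called *interior*.

Let $l=\alpha_0J+\alpha F+\beta K$. Substituting the terminal state into $l$ gives the Lagrangian $L$ of the induced problem. A Lagrange multiplier $\lambda$ of that problem determines $\psi$ by $-\dot\psi=\psi f_x$, $\psi(t_1)=l_{x_1}$. It satisfies $\psi(\tau_i)[f]^i=0$, where $[\,\cdot\,]^i$ denotes the jump at $\tau_i$. Put $H=\psi f$ and

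$$D^i=D^i(H)=-\frac{d}{dt}\Big(H(t,x(t),\psi(t),u^{i+1})-H(t,x(t),\psi(t),u^i)\Big)\Big|_{t=\tau_i}.$$

The minimum principle implies $D^i\ge0$.

We study the form $\Omega(\lambda,\bar\tau)=\langle L_{\tau\tau}\bar\tau,\bar\tau\rangle$ on $\mathbb R^s$. By Theorem 8.1 of Osmolovskii and Maurer (2007),

$$\Omega=\sum_{i=1}^s\big(D^i\bar\tau_i^2-2[H_x]^i\bar x^i_{av}\bar\tau_i\big)+\int_{t_0}^{t_1}\langle H_{xx}\bar x,\bar x\rangle\,dt+\langle l_{x_1x_1}\bar x(t_1),\bar x(t_1)\rangle. \tag{1}$$

Here $\dot{\bar x}=f_x\bar x$, $\bar x(t_0)=0$, $[\bar x]^i=-[f]^i\bar\tau_i$, and $\bar x^i_{av}$ is the mean of the one-sided values at $\tau_i$. The subspace

$$\mathcal N=\{\bar\tau\in\mathbb R^s:\ \bar x(t_1)=0\}$$

has codimension at most $n$. With $t_0,t_1,x(t_0)$ left unvaried, it lies in the critical cone for any endpoint constraints.

The variations of the arc lengths are

$$\bar\ell_i=\bar\tau_i-\bar\tau_{i-1}\quad(1\le i\le s+1),\qquad \bar\tau_0=\bar\tau_{s+1}=0.$$

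We identify $\bar\tau$ with $\bar\ell$, which is an arbitrary vector with zero sum. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the sum of absolute values. Note that $|\bar\ell|\le2|\bar\tau|$.

Let $k\in\{2,3,4\}$ and $M\ge1$.

**Condition $(A_k)$.**

1. The functions $a,B$ are of class $C^k$. For each vertex $v$, the derivatives of $f(\cdot,\cdot,v)$ of orders $0,\dots,k$ are bounded by $M$ at the points $(t,x(t))$.
2. The quantities $t_1-t_0$, $|l_{x_1}|$ and $|l_{x_1x_1}|$ are at most $M$.
3. If $k\ge3$, then $U=[-1,1]$ and $D^i\ge0$ for all $i$.

Item 2 takes the place of a normalization of $\lambda$. Condition $(A_k)$ is assumed in Sections 3–5. There $C,c>0$ denote constants depending only on $n,r,M$, and in Section 5 also on an index bound $\nu$.

## 3. Representations of the quadratic form

### 3.1. Arbitrary polyhedron

Put $z=(t,x)$ and $X_v(z)=(1,f(t,x,v))$. Let $\tilde l(t,x)=l(t_0,x(t_0),t_1,x)$. Along the trajectory, solve

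$$\dot z=X_u(z),\qquad \dot\Psi=-\Psi X_u'(z),\qquad \Psi(t_1)=\tilde l'(z(t_1)). \tag{2}$$

The last $n$ components of $\Psi$ form $\psi$. Let $\Phi(t)$, with $\Phi(t_0)$ the identity, be the fundamental matrix of the linearization of this Hamiltonian system. It preserves the skew form

$$\omega\big((\bar z_1,\bar\Psi_1),(\bar z_2,\bar\Psi_2)\big)=\bar\Psi_1\bar z_2-\bar\Psi_2\bar z_1 .$$

We call $\bar z$ the *state part* of $(\bar z,\bar\Psi)$. The state part of $\Phi W$ is obtained from that of $W$ by an invertible matrix independent of $\lambda$. By Gronwall's inequality, $\Psi$, $\Phi$ and $\Phi^{-1}$ are bounded by $C$.

For a vector field $X$, define along the trajectory

$$Z_X(t)=\Phi(t)^{-1}(X,-\Psi X').$$

With $[X,Y]=Y'X-X'Y$, direct calculation for $C^2$ fields gives

$$\omega(Z_X,Z_Y)=\Psi[X,Y],\qquad \frac d{dt}\Psi X=\Psi[X_u,X],\qquad \dot Z_X=Z_{[X_u,X]}. \tag{3}$$

In particular, $Z_{X_{u^i}}$ has a constant value $Z_i$ on the closure of $\Delta_i$, and

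$$D^i=-\omega(Z_i,Z_{i+1}). \tag{4}$$

Each $Z_{X_v}$ is bounded and Lipschitz with constant $C$. Put $\omega_\theta(v,w)=\omega(Z_{X_v}(\theta),Z_{X_w}(\theta))$. If $\tau_{i-1}$ and $\tau_{j-1}$ lie within $\delta$ of $\theta$, then

$$|\omega(Z_i,Z_j)-\omega_\theta(u^i,u^j)|\le C_1\delta. \tag{5}$$

Formula (6) below goes back to Agrachev and Gamkrelidze (1990). We prove it in the form needed here.

**Proposition 3.1** *We have $|\Omega|\le C|\bar\ell|_1^2$ on $\mathbb R^s$. A vector $\bar\ell\in\mathbb R^{s+1}$ represents an element of $\mathcal N$ if and only if the state part of $\sum\bar\ell_iZ_i$ vanishes. In that case*

$$\Omega=\sum_{i<j}\bar\ell_i\bar\ell_j\,\omega(Z_i,Z_j). \tag{6}$$

*Proof.* Regard the values $(z_i,\Psi_i)$ of the solution of (2) at $\tau_i$ as functions of the arc lengths, with $z_0$ fixed. The partial derivative of $\tilde l(z_{s+1})$ with respect to $\ell_i$ is $\Psi_iX_{u^i}(z_i)$.

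Let $W_i$ be the derivative of $(z_i,\Psi_i)$ in the direction $\bar\ell$. The pair $(z_i,\Psi_i)$ is the image of $(z_{i-1},\Psi_{i-1})$ under the Hamiltonian flow for time $\ell_i$. Hence

$$\Phi(\tau_i)^{-1}W_i=W_0+\sum_{j\le i}\bar\ell_jZ_j ,$$

where $W_0$ has zero state part. Taking $i=s+1$ gives the description of $\mathcal N$. It also bounds the state part of $W_{s+1}$ by $C|\bar\ell|_1$. The terminal condition in (2) then gives the same bound for $W_{s+1}$, and hence for $W_0$.

The derivative of $\Psi_iX_{u^i}(z_i)$ equals $\omega(\Phi(\tau_i)^{-1}W_i,Z_i)$. Therefore

$$\Omega=\omega\Big(W_0,\sum_i\bar\ell_iZ_i\Big)+\sum_{i<j}\bar\ell_i\bar\ell_j\,\omega(Z_i,Z_j).$$

This proves the bound. It also proves (6), because $\omega$ vanishes on pairs of vectors with zero state parts. ■

The last observation gives an *additivity property*. If several elements $\bar\ell^I$ of $\mathcal N$ are supported in disjoint intervals $I$ of indices, then $\Omega(\sum_I\bar\ell^I)=\sum_I\Omega(\bar\ell^I)$.

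### 3.2. Scalar control

Let $k\ge3$. Write $X_\pm=X_{\pm1}$ and put

$$G=\tfrac12(X_+-X_-),\qquad Q=[X_\pm,G]=-\tfrac12[X_+,X_-],\qquad \varphi_\varepsilon=\varepsilon\,\Psi[X_\varepsilon,Q]\quad(\varepsilon=\pm1).$$

The switching function $\sigma=\Psi G$ satisfies

$$\sigma(\tau_i)=0,\qquad \dot\sigma=\Psi Q,\qquad D^i=2u^i\dot\sigma(\tau_i),\qquad u^i\ddot\sigma=\varphi_{u^i}\ \text{ on }\Delta_i. \tag{7}$$

For an interior arc, let $m_i^*$ be the mean of $\varphi_{u^i}$ over $\Delta_i$, and let $m_i$ be the mean of $\varphi_{-u^i}$. By (7),

$$\ell_im_i^*=\tfrac12(D^{i-1}+D^i)\ge0. \tag{8}$$

We use a discrete version of the transformation of Goh (1966):

$$\eta_1=0,\qquad \eta_{i+1}=\eta_i+2u^i\bar\tau_i,\qquad y(t)=\eta_i\ \text{ on }\Delta_i .$$

The numbers $\eta_2,\dots,\eta_{s+1}$ are coordinates on $\mathbb R^s$, and

$$\eta_{i+1}-\eta_{i-1}=2u^i\bar\ell_i\qquad(2\le i\le s). \tag{9}$$

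**Proposition 3.2** *Let $\eta_{s+1}=0$. Then $\bar\tau\in\mathcal N$ if and only if the state part of $\int yZ_Q\,dt$ vanishes. In that case*

$$\Omega=-\frac12\sum_{i=1}^sD^i\eta_i\eta_{i+1}-\frac12\sum_{i=2}^s\ell_im_i\eta_i^2+\mathcal R(y), \tag{10}$$

*where*

$$\mathcal R(y)=\iint_{t'<t}y(t')y(t)\,\omega\big(Z_Q(t'),Z_Q(t)\big)\,dt'\,dt .$$

*Proof.* Put

$$b_i=\eta_{i+1}-\eta_i,\qquad g_i=Z_G(\tau_i),\qquad \Gamma_i=\sum_{j<i}b_jg_j,\qquad E(t)=\int_{t_0}^tyZ_Q\,dt' .$$

We have $Z_i-Z_{i+1}=2u^ig_i$ and $\dot Z_G=Z_Q$. Summation by parts gives

$$\sum_{j\le i}\bar\ell_jZ_j=\bar\tau_iZ_i+\Gamma_i,\qquad \Gamma_i=\eta_ig_i-E(\tau_i).$$

For $i=s+1$ this proves the first assertion.

Since $\omega(g_i,Z_{i+1})=-\dot\sigma(\tau_i)$, formula (6) becomes

$$\Omega=\sum_{i=1}^s\bar\tau_i\big(\omega(\Gamma_i,Z_i)-\omega(\Gamma_{i+1},Z_{i+1})\big)=\sum_{i=1}^sD^i\bar\tau_i^2-\sum_{i=1}^sb_i\,\omega(E(\tau_i),g_i).$$

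The last sum, with its minus sign, equals

$$\int y\,\frac d{dt}\omega(E,Z_G)\,dt=\int y^2\,\omega(Z_Q,Z_G)\,dt+\mathcal R(y).$$

By (3), $\omega(Z_Q,Z_G)=-\frac12(\varphi_++\varphi_-)$. Substitute $\bar\tau_i^2=\frac14(\eta_{i+1}-\eta_i)^2$. By (8), the terms $\frac14(D^{i-1}+D^i)\eta_i^2$ cancel those containing $m_i^*$, and (10) remains. ■

The function $Z_Q$ is bounded and Lipschitz, so the kernel of $\mathcal R$ is bounded by $C|t-t'|$. Hence

$$|\mathcal R(y)|\le C_0\delta^2\int y^2\,dt\qquad\text{if $y$ is supported in an interval of length }\delta. \tag{11}$$

## 4. Upper bound for the coercivity constant

In this section we construct test variations that do not depend on the multiplier. For scalar controls, the construction rests on the following consequence of the Jacobi identity.

**Proposition 4.1** *Let $k\ge3$. For three consecutive interior arcs, relabelled $1,2,3$, of total length at most $\delta$, we have*

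$$\ell_2(m_1+m_3)+(\ell_1+\ell_3)m_2\ge-C\delta^{k-1}. \tag{12}$$

*Proof.* On an arc with control $v$ we have $\dot\varphi_\varepsilon=S_{v,\varepsilon}$, where $S_{v,\varepsilon}=\varepsilon\Psi[X_v,[X_\varepsilon,Q]]$. These four functions are bounded on $[t_0,t_1]$, and they are Lipschitz if $k=4$. Since $[[X_+,X_-],Q]=0$, the Jacobi identity gives $S_{\varepsilon,-\varepsilon}=-S_{-\varepsilon,\varepsilon}$.

Let $\varepsilon$ be the control on the middle arc. Let $S_1,S_2,S_3$ be the values of $S_{\varepsilon,\varepsilon}$, $S_{-\varepsilon,\varepsilon}$, $S_{-\varepsilon,-\varepsilon}$ at one point of this arc. Up to errors of size $C\delta^{k-2}$,

$$\begin{aligned}
m_2^*-m_1&=\tfrac12(S_2\ell_1+S_1\ell_2),\\
m_3-m_2^*&=\tfrac12(S_1\ell_2+S_2\ell_3),\\
m_2-m_1^*&=\tfrac12(S_3\ell_1-S_2\ell_2),\\
m_3^*-m_2&=\tfrac12(S_3\ell_3-S_2\ell_2).
\end{aligned}$$

Multiply these relations by $-\ell_2,\ \ell_2,\ \ell_3,\ -\ell_1$ and add. The right sides cancel, so

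$$\ell_2(m_1+m_3)+(\ell_1+\ell_3)m_2=2\ell_2m_2^*+\ell_3m_1^*+\ell_1m_3^*+O(\delta^{k-1}).$$

Now use (8). ■

**Proposition 4.2** *Let $I$ be a group of $(n+1)(r+1)$ consecutive arcs if $k=2$, and of $4n+5$ consecutive arcs if $k\ge3$. Let $\delta$ be its total length. Then $\mathcal N$ contains a vector $\bar\ell\neq0$, supported in $I$ and independent of $\lambda$, such that $\Omega\le C\delta^{k-1}|\bar\ell|^2$.*

*Proof.* Let $k=2$. Divide $I$ into $n+1$ runs of $r+1$ arcs. In the $p$-th run choose two arcs with the same control, and give them the variations $\beta_p$ and $-\beta_p$. Some nonzero $\beta\in\mathbb R^{n+1}$ gives an element of $\mathcal N$.

Fix a time $\theta$ in the group. The sum $\sum_{i<j}\bar\ell_i\bar\ell_j\omega_\theta(u^i,u^j)$ is zero. Indeed, the term within each pair vanishes by skew symmetry, and the four terms between two pairs cancel. Thus (5) and (6) give $|\Omega|\le C\delta|\bar\ell|^2$.

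Let $k\ge3$. Choose $n+1$ triples of arcs in $I$, with one unused arc between successive triples and one at each end. Put $\eta=0$ outside the triples. On the $p$-th triple, in the labelling of Proposition 4.1, put

$$(\eta_1,\eta_2,\eta_3)=\beta_p\left(\sqrt{\frac{\ell_2}{\ell_1}},\ \sqrt{\frac{\ell_1+\ell_3}{\ell_2}},\ \sqrt{\frac{\ell_2}{\ell_3}}\right).$$

Then $\bar\ell$ is supported in $I$, and $4|\beta|^2\le|\eta|^2\le C|\bar\ell|^2$. Again some $\beta\neq0$ gives an element of $\mathcal N$.

The first term of (10) is nonpositive, because $D^i\ge0$ and $\eta_i\eta_{i+1}\ge0$. The second is at most $C\delta^{k-1}|\beta|^2$ by (12). The third is at most $C_0\delta^3|\eta|^2$ by (11). ■

**Theorem 4.1** *Let $\Lambda'$ be any nonempty set of multipliers that satisfy $(A_k)$ with the same $M$. There is $C=C(n,r,M)$ such that, for $s\ge C$, some $\bar\tau\in\mathcal N\setminus\{0\}$ satisfies*

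$$\sup_{\lambda\in\Lambda'}\Omega(\lambda,\bar\tau)\le C\min\big\{s^{1-k}|\bar\ell|^2,\ \ s^{1-k}|\bar\tau|^2,\ \ s^{-k}|\bar\tau|_1^2\big\}. \tag{13}$$

*Proof.* There are at least $cs$ disjoint groups of the size required in Proposition 4.2. At least half of them, say $N\ge cs/2$ groups, have length at most $C/s$. For each of these take the vector of Proposition 4.2, normalized by $|\bar\ell^I|=1$. The corresponding vectors $\bar\tau^I$ have disjoint supports and satisfy $\frac12\le|\bar\tau^I|\le C$.

Their sum has $|\bar\ell|^2=N$, $|\bar\tau|^2\ge N/4$ and $|\bar\tau|_1\ge N/2$. By additivity, $\Omega\le Cs^{1-k}N$ for every $\lambda\in\Lambda'$. ■

The theorem covers the general sufficient condition of Osmolovskii and Maurer (2005), in which $\Omega$ is maximized over the normalized multipliers satisfying the minimum principle. It can also be read as a bound on the number of switchings. If that maximum is at least $\gamma|\bar\tau|^2$ on the critical cone, with $\gamma>0$, then $s\le C(1+\gamma^{-1/(k-1)})$.

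## 5. Upper bounds for the eigenvalues

Fix one multiplier, and assume that $\Omega$ has negative index at most $\nu$ on $\mathcal N$. At a local minimizer of the induced problem with a unique normalized multiplier, the second order necessary condition gives $\nu=0$.

Let $q$ be an integer with $1\le q\le s$, and put $\delta=M/q$. Partition the arcs into at most $2q$ *blocks* of consecutive arcs with two properties:

- each block contains at most $2s/q$ arcs;
- the left endpoints of its arcs lie in an interval of length $\delta$.

Such blocks are obtained as the common refinement of a partition by index and a partition by time.

Our aim is the following statement.

**$(P_q)$** *On a subspace of $\mathbb R^s$ of codimension at most $Cq$ we have $|\Omega|\le Csq^{-k}|\bar\ell|^2$. Moreover, $|D^i|\le Cq^{1-k}$ for all but at most $Cq$ indices $i$.*

### 5.1. Arbitrary polyhedron

**Proposition 5.1** *Statement $(P_q)$ holds for $k=2$.*

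*Proof.* Fix a block and let $\theta$ be its initial time. Put $\nu'=\nu+n+1$. Call a pair of vertices *strong* if $|\omega_\theta(v,w)|>4\nu'C_1\delta$.

We claim that the controls in the block contain no subsequence $v,w,v,w,\dots$ of length $4\nu'$ with $\{v,w\}$ strong. Suppose they do, and split the subsequence into $\nu'$ successive quadruples. On the $p$-th quadruple put

$$\bar\ell=\beta_p(1,\varepsilon,-1,-\varepsilon),\qquad \varepsilon=-\operatorname{sign}\omega_\theta(v,w),$$

and put $\bar\ell=0$ elsewhere. In the sum $\sum_{i<j}\bar\ell_i\bar\ell_j\omega_\theta(u^i,u^j)$, each quadruple contributes $2\varepsilon\omega_\theta(v,w)\beta_p^2$. The terms between different quadruples cancel. For those $\beta\ne0$ that give elements of $\mathcal N$, relations (5) and (6) therefore yield

$$\Omega\le-2|\omega_\theta(v,w)|\,|\beta|^2+8\nu'C_1\delta|\beta|^2<0 .$$

Together with zero, these $\beta$ form a space of dimension at least $\nu+1$. This contradicts the index bound and proves the claim.

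Consequently, fewer than $4\nu'$ cuts separate the occurrences of $v$ from those of $w$ in the block. Make these cuts for every strong pair and every block. We obtain at most $Cq$ pieces, none containing a strong pair. Within each piece, $|\omega(Z_i,Z_j)|\le C\delta$. By (4), this proves the assertion on $D^i$.

Now require that the restriction $\bar\ell^I$ of $\bar\ell$ to each piece belong to $\mathcal N$. This imposes at most $n+1$ conditions per piece. By additivity and (6),

$$|\Omega|\le C\delta\sum_I|\bar\ell^I|_1^2\le C\delta\,\frac{2s}{q}\,|\bar\ell|^2 .\qquad ■$$

### 5.2. Scalar control

Let $k\ge3$ and $\kappa=k-2$. Call a family of nonnegative numbers *thin* if its $j$-th largest member is at most $Cj^{-\kappa}$ for every $j$. Equivalently, for each $\theta>0$, at most $C\theta^{-1/\kappa}$ members exceed $\theta$. The sum of two thin families is thin. The family $(\ell_i^\kappa)$ is thin, since $\sum\ell_i\le M$.

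The index bound gives one-sided information on $\varphi_\varepsilon$ over the arcs with control $-\varepsilon$. The inequalities $D^i\ge0$ give opposite information over the remaining arcs. The next proposition combines the two.

**Proposition 5.2** *The numbers $\Theta_i=\sup_{\Delta_i}(|\varphi_+|+|\varphi_-|)$ form a thin family.*

*Proof.* **Step 1: the positive parts $m_i^+$ are thin.** Let $0<h\le M$, and divide $[t_0,t_1]$ into at most $2M/h$ intervals of length at most $h$. At most $2M/h$ arcs fail to lie in a single interval.

Suppose that one interval contains $\nu+n+1$ interior arcs whose indices have the same parity and which satisfy $m_i>2C_0h^2$. For $y\ne0$ supported on these arcs, the first term of (10) vanishes. The sum of the other two terms is negative by (11). This gives a negative subspace of $\mathcal N$ of dimension $\nu+1$, which is impossible.

Hence at most $C/h$ of the $m_i$ exceed $2C_0h^2$. Since the $m_i$ are bounded, the $j$-th largest $m_i^+$ is at most $Cj^{-2}$. In particular, the following family is thin:

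$$\rho_i=\ell_i^\kappa+m_i^+\quad(2\le i\le s),\qquad \rho_1=\rho_{s+1}=1 .$$

**Step 2: a contraction inequality.** Fix $\varepsilon$ and put $w_i=\varphi_\varepsilon(\tau_i)$ for $1\le i\le s$. On each arc, $\varphi_\varepsilon$ differs from its linear interpolant by at most $C\ell_i^\kappa$.

On an interior arc with $u^i=\varepsilon$, integration by parts and (7) give

$$\int_{\Delta_i}(t-\tau_{i-1})\varphi_\varepsilon\,dt=\tfrac12\ell_iD^i\ge0,\qquad \int_{\Delta_i}(\tau_i-t)\varphi_\varepsilon\,dt=\tfrac12\ell_iD^{i-1}\ge0 .$$

Replacing $\varphi_\varepsilon$ by its interpolant, we obtain

$$w_{i-1}+2w_i\ge-C\rho_i,\qquad 2w_{i-1}+w_i\ge-C\rho_i. \tag{14}$$

On an interior arc with $u^i=-\varepsilon$, the mean of $\varphi_\varepsilon$ is $m_i$. Therefore

$$w_{i-1}+w_i\le C\rho_i. \tag{15}$$

Each switching time is an endpoint of one arc of each kind. Let $3\le i\le s-2$. Up to the error term, (14) bounds $-w_i$ by half of a neighbouring value. Likewise, (15) bounds $w_i$ by $-w_{i'}$ for a neighbour $i'$, and (14) can then be applied to $-w_{i'}$. Thus

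$$|w_i|\le\frac12\max_{|j-i|\le2}|w_j|+C\max_{|j-i|\le2}\rho_j. \tag{16}$$

This also holds for the remaining indices $i$, because $|w_i|\le C$ and $\rho_1=\rho_{s+1}=1$.

**Step 3: iteration.** Repeated use of (16) gives

$$|w_i|\le C\sum_{p\ge0}2^{-p}\max_{|j-i|\le2p+2}\rho_j .$$

Hence $|w_i|\le4C\theta$, unless for some $p$ there is an index $j$ with $|j-i|\le2p+2$ and $\rho_j>(3/2)^p\theta$. The number of such exceptional $i$ is at most

$$\sum_{p\ge0}(4p+5)\,C\big((3/2)^p\theta\big)^{-1/\kappa}\le C'\theta^{-1/\kappa}.$$

So $(|w_i|)$ is thin for both signs $\varepsilon$. The interpolation estimate now proves the assertion for the interior arcs. The two outer arcs add only two bounded terms. ■

**Proposition 5.3** *Statement $(P_q)$ holds for $k=3,4$.*

*Proof.* By Proposition 5.2, $\Theta_i\le Cq^{-\kappa}$ except on at most $q$ arcs. Also $\ell_i\le\delta$ except on at most $q$ arcs. By (8), $0\le D^i\le2\ell_i\Theta_i$ for $i\ge2$. This proves the assertion on $D^i$.

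Impose the following linear conditions, at most $Cq$ in number:

- $\eta_i=0$ on the arcs that are exceptional for $\Theta_i$;
- $\eta_i=0$ on the last two arcs of each block, or on its only arc;
- the state part of $\int yZ_Q\,dt$ over each block vanishes.

Then (10) applies, and $\mathcal R(y)$ is the sum of its values on the blocks. In each block, $y$ is supported in an interval of length $\delta$. Using $2|\eta_i\eta_{i+1}|\le\eta_i^2+\eta_{i+1}^2$, (8) and (11), we get

$$|\Omega|\le\sum_i\Theta_i\ell_i\eta_i^2+C_0\delta^2\int y^2\,dt\le Cq^{-\kappa}\int y^2\,dt .$$

By (9) and the second condition, $|y|\le2|\bar\ell^I|_1$ on the block $I$. Thus

$$\int y^2\,dt\le4\delta\,\frac{2s}q\,|\bar\ell|^2=8Msq^{-2}|\bar\ell|^2 .\qquad ■$$

### 5.3. The spectrum of the Hessian

Let $e_1\ge\dots\ge e_s$ be the eigenvalues of $L_{\tau\tau}$. Let $\tilde e_1\ge\dots\ge\tilde e_s$ be the eigenvalues of $\Omega$ relative to the form $|\bar\ell|^2$.

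**Theorem 5.1** *Let $(A_k)$ hold, and let $\Omega$ have negative index at most $\nu$ on $\mathcal N$. Then, with $C=C(n,r,M,\nu)$,*

$$e_j\le C\,\frac{s}{j^k},\qquad \tilde e_j\le C\,\frac{s}{j^k}\qquad(1\le j\le s). \tag{17}$$

*Moreover, the $j$-th largest of the numbers $|D^i(H)|$ is at most $Cj^{1-k}$.*

*Proof.* Let $C_2$ be an integer that bounds the constants in $(P_q)$. For $j>C_2$ take $q=\lfloor(j-1)/C_2\rfloor$, so that $q\ge j/(2C_2)$. Then $\Omega\le Csj^{-k}|\bar\ell|^2$ on a subspace of codimension less than $j$. For $j\le C_2$ the same inequality holds on all of $\mathbb R^s$ by Proposition 3.1.

The minimax principle and $|\bar\ell|\le2|\bar\tau|$ give (17). The last assertion follows with the same choice of $q$, since the $D^i$ are bounded. ■

By interlacing, (17) also holds for the Hessian reduced to any subspace.

## 6. Sharpness of the exponents

Call a trajectory a *regular minimizer* if it has a multiplier with $\alpha_0=1$ and the following properties:

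- for each $t$, the only vertices minimizing $H$ are $u(t-0)$ and $u(t+0)$;
- $D^i>0$ for all $i$;
- the quadratic form is positive on the nonzero elements of the critical cone.

Such a trajectory is a strict strong local minimizer; see Agrachev, Stefani and Zezza (2002) and Osmolovskii and Maurer (2005).

### 6.1. Data of finite smoothness

Minimize $x(t_1)$ subject to

$$\dot x=-s^{-k}\sin(\pi st)\,u,\qquad |u|\le1,\qquad x(t_0)=0,\qquad [t_0,t_1]=\big[\tfrac1{2s},1+\tfrac1{2s}\big].$$

The control $u=\operatorname{sign}\sin(\pi st)$ gives a regular minimizer with $s$ switchings and $\psi=1$. Condition $(A_k)$ holds uniformly in $s$, and (1) gives

$$\Omega=2\pi s^{1-k}|\bar\tau|^2 .$$

Hence all three bounds in (13) are attained, up to constants.

Here the data force the switchings, and their derivatives of order $k+1$ are unbounded as $s$ grows. The remaining examples use fixed polynomial systems.

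### 6.2. A polynomial system with scalar control

From now on, the time interval and both endpoints of $x$ are prescribed. The integral cost is carried by an additional state. Each coefficient $\mu$ is also a state, with $\dot\mu=0$ and prescribed initial value. Thus only the boundary data depend on $s$.

The function $l$ is affine. The critical cone equals $\mathcal N$: since $\psi\bar x\equiv0$, the variation of the cost vanishes when the other terminal variations do.

We calculate on $[\frac12,s+\frac12]$ with switching times $1,\dots,s$, and then rescale time by $h=1/s$. A quadratic form in a finitely supported sequence $(\zeta_i)$ is said to have *symbol* $P(\xi)$ if it equals

$$\frac1{2\pi}\int_{-\pi}^{\pi}P(\cos\theta)\,\Big|\sum_j\zeta_je^{\mathrm ij\theta}\Big|^2d\theta .$$

Consider the problem

$$\frac12\int(x_2^2-\mu x_1^2)\,dt\to\min,\qquad \dot x_1=u,\quad \dot x_2=x_1,\quad |u|\le1. \tag{18}$$

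This is the problem of Fuller (1960) with a negative velocity term. Such terms are a familiar source of oscillation in periodic control; see Speyer and Evans (1984).

Take $\mu=1/6$. On $[0,1]$ put

$$u=1,\qquad x_1=t-\tfrac12,\qquad x_2=-\tfrac12t(1-t),\qquad \sigma=-\tfrac1{24}t(1-t)(1-t+t^2),$$

and extend each function so that it changes sign under $t\mapsto t+1$. Then $\sigma\in C^1$ and $\ddot\sigma=\mu u+x_2$. Hence $\psi_1=\sigma$ and $\psi_2=\mu x_1-\dot\sigma$ solve the adjoint equations. We have $\sigma u<0$ between the integers, and $D^i=1/12$.

The variation $\bar x_2$ is continuous and piecewise linear. Put $\zeta_i=\bar x_2(i)$. On $\mathcal N$, the values $\zeta_2,\dots,\zeta_{s-1}$ are free and all others are zero. Up to an alternating sign, $\bar\tau_i=\frac12(\zeta_{i+1}-2\zeta_i+\zeta_{i-1})$. Thus $|\bar\tau|^2$ has symbol $(1-\xi)^2$, and $|\bar\ell|^2$ has symbol $2(1+\xi)(1-\xi)^2$.

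By (1), $\Omega=\frac1{12}|\bar\tau|^2+\int(\bar x_2^2-\frac16\bar x_1^2)\,dt$. Its symbol is

$$\frac{(1-\xi)^2}{12}+\frac{2+\xi}3-\frac{1-\xi}3=\frac{(1+\xi)(5+\xi)}{12}. \tag{19}$$

Comparing symbols on $[-1,1]$ gives $\Omega\ge|\bar\ell|^2/24$.

To estimate the eigenvalues, let $T$ be the compression of the operator $\zeta_i\mapsto\frac12(\zeta_{i-1}+\zeta_{i+1})$ to the $s-2$ free indices. Its eigenvalues are $\cos\theta_p$, where $\theta_p=p\pi/(s-1)$ and $1\le p\le s-2$. If $\zeta$ vanishes at the first and last free indices, then a form whose symbol $P$ has degree at most two equals $\langle P(T)\zeta,\zeta\rangle$.

Let $s\ge16$ and $j\le s/2$. Impose these two vanishing conditions on the span of the eigenvectors with $p\le j+2$. The resulting space has dimension at least $j$. For these $p$ we have $\theta_p\le2\pi/3$, so (19) is bounded below by a positive constant. Also $(1-\cos\theta_p)^2\le C(j/s)^4$. Hence $e_j\ge c(s/j)^4$.

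Finally, multiply $t,x_1,x_2,\mu$ by $h,h,h^2,h^2$. The horizon becomes $1$, and the states and adjoint variables are bounded uniformly in $s$. The Hessian and the $D^i$ are multiplied by $h^3$.

### 6.3. A polynomial system with two controls

Consider

$$\frac12\int\big(|x|^2-\mu(x_1u_2-x_2u_1)\big)\,dt\to\min,\qquad \dot x=u\in[-1,1]^2. \tag{20}$$

The adjoint equations are equivalent to $\dot\sigma=-x+\mu(u_2,-u_1)$ for the switching function $\sigma=H_u$.

Let $\mu>1$. On $[0,2]$ put $u_1=1$ and $x_1=t-1$. On $[0,1]$ put

$$\sigma_1(t)=\sigma_1(2-t)=-t\big(\mu-1+\tfrac12t\big).$$

Extend these functions so that they change sign under $t\mapsto t+2$. Define the second components by delaying the first ones by $1$. This solves the adjoint equations. Exactly one control switches at each integer, the minimum condition holds strictly, and $D^i=2(\mu-1)$.

Let $\varsigma_i=1,1,-1,-1$ for $i\equiv0,1,2,3\pmod4$. This is the new value of the control that switches at time $i$. Write the value of the corresponding component of $\bar x$ on $(i,i+2)$ as $\varsigma_i\zeta_i$. On $\mathcal N$, the values $\zeta_1,\dots,\zeta_{s-2}$ are free and all others are zero. The jump conditions give

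$$\bar\tau_i=-\tfrac12(\zeta_i+\zeta_{i-2}). \tag{21}$$

Since $H_x=x-\frac\mu2(u_2,-u_1)$, the mixed term of (1) at time $i$ is $-\mu\zeta_{i-1}(\zeta_i+\zeta_{i-2})$. The integral term is $2|\zeta|^2$. Therefore $|\bar\tau|^2$, $|\bar\ell|^2$ and $\Omega$ have the respective symbols

$$\xi^2,\qquad 2(1-\xi)\xi^2,\qquad 2(1-\xi)\big(1-(\mu-1)\xi\big). \tag{22}$$

Take $\mu=3/2$. The last symbol is then $(1-\xi)(2-\xi)$, so

$$\Omega\ge\frac12\sum_i(\zeta_{i+1}-\zeta_i)^2\ge\frac12|\bar\ell|^2. \tag{23}$$

Repeat the eigenvector argument of Section 6.2 with the $j+2$ angles $\theta_p$ nearest to $\pi/2$. They satisfy

$$\Big|\theta_p-\frac\pi2\Big|\le\frac{(j+2)\pi}{2(s-1)}\le\frac\pi3 .$$

This gives $e_j\ge c(s/j)^2$ for $s\ge16$ and $j\le s/2$. Multiplying $t,x,\mu$ by $h$ multiplies $\sigma$ by $h^2$, and the Hessian and the $D^i$ by $h$.

### 6.4. Nested oscillations

In (20), a slowly varying shift of the switching times costs little. The margin relative to $|\bar\tau|^2$ is therefore much smaller than the margin relative to $|\bar\ell|^2$. We remove most of this loss by attaching each oscillation to a slower one.

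**The trajectory.** Let $w(t)$ be the periodic trajectory of Section 6.3 before rescaling. Thus $w(t)=(t-1,-t)$ on $[0,1]$. Fix $d\ge1$ and $\beta=1/(d+1)$. Let $N$ be a large odd integer with $N\equiv1\pmod{d+1}$. In this subsection, constants may depend on $d$ but not on $N$.

For $t\in[0,1]$ and $p=1,\dots,d$, put

$$\vartheta_0=t,\qquad \vartheta_p=N\vartheta_{p-1}+\beta,\qquad h_p=N^{-p},\qquad x^{(p)}=h_p\,w(\vartheta_p),\qquad u^{(p)}=\dot x^{(p)} .$$

Level $p$ switches when $\vartheta_p$ is an integer. If $\vartheta_p$ is an integer and $p<p'\le d$, then $\vartheta_{p'}\equiv(p'-p)\beta\not\equiv0\pmod1$. This also applies to $p=0$. Hence different levels never switch together, no level switches at $t=0$ or $t=1$, and $s=N+\dots+N^d$.

**The cost.** For $x\in\mathbb R^2$ put

$$g(x)=\beta x_1-(1-\beta)x_2,\qquad \chi(x)=(x_1+x_2)\,g(x)^2 .$$

Take the sum of the costs (20) of the $d$ levels, with $\mu_p=3h_p/2$, and add

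$$\sum_{p<d}\int_0^1u_1^{(p)}\,\chi'(x^{(p+1)})\,u^{(p+1)}\,dt. \tag{24}$$

To keep the problem linear in the control, treat the products $u_1^{(p)}u_j^{(p+1)}$ as further control coordinates. Let $U$ be the convex hull of the resulting $4^d$ sign vectors. All of them are vertices of $U$.

Call the switching times of $u_1^{(p)}$ the *pins* of level $p+1$. At an upward jump we have $\vartheta_{p+1}\equiv\beta\pmod 4$, and at a downward jump $\vartheta_{p+1}\equiv2+\beta\pmod 4$. At every pin, therefore,

$$g(x^{(p+1)})=0,\qquad \chi'(x^{(p+1)})=0,\qquad -[u_1^{(p)}]\big(x_1^{(p+1)}+x_2^{(p+1)}\big)=2h_{p+1}. \tag{25}$$

**Proposition 6.1** *For large $N$ this trajectory is a regular minimizer, and $\Omega\ge c\,s^{-1-2/d}|\bar\tau|^2$ on $\mathcal N$.*

*Proof.* Subtract $u_1^{(p)}\chi'(x^{(p+1)})$ from the uncoupled adjoint variable of level $p+1$. The result is continuous by (25), is uniformly bounded, and solves the coupled adjoint equation.

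Let $\sigma^{(p)}$ be the uncoupled switching functions. For any vertex $v$,

$$H(v)-H(u)=\sum_p\sigma^{(p)}\big(v^{(p)}-u^{(p)}\big)+\sum_{p<d}\big(v_1^{(p)}-u_1^{(p)}\big)\,\chi'(x^{(p+1)})\,v^{(p+1)} .$$

Let $\varrho$ be the distance from $t$ to the set of real times at which $\vartheta_p$ is an even integer. Then $|\sigma_1^{(p)}|\ge h_p\varrho/2$. Also $|\chi'(x^{(p+1)})|\le Ch_{p+1}\varrho$, because $\chi'$ vanishes at those times and $|\chi''|\le Ch_{p+1}$ along the orbit. For large $N$ it follows that

$$H(v)-H(u)\ge\frac12\sum_{p,j}|\sigma_j^{(p)}|\,\big|v_j^{(p)}-u_j^{(p)}\big| .$$

The functions $\sigma_j^{(p)}$ have simple zeros, and no two vanish together. This proves the strict minimum condition and $D^i>0$.

Next we compute the Hessian. For all nearby switching times, integration by parts turns (24) into endpoint terms plus the sum of $-[u_1^{(p)}]\chi(x^{(p+1)})$ over the pins. The values of $x^{(p+1)}$ at the pins and at $t=1$ are affine functions of the switching times. In particular, the endpoint terms are constant along $\mathcal N$.

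Introduce the sequences $\zeta^{(p)}$ of Section 6.3, indexed by the integer values of $\vartheta_p$. Consider a pin with $\vartheta_{p+1}=i+\beta$ and variation $\bar\tau_{\rm pin}$. The variation of $g(x^{(p+1)})$ at this pin is, up to sign,

$$\bar g=\beta\zeta_i^{(p+1)}+(1-\beta)\zeta_{i-1}^{(p+1)}+\bar\tau_{\rm pin}.$$

By (25), the pin contributes $4h_{p+1}\bar g^2$ to $\Omega$. Together with the rescaled inequality (23), this gives

$$\Omega\ge\sum_p\frac{h_p}2\sum_i\big(\zeta_{i+1}^{(p)}-\zeta_i^{(p)}\big)^2+\sum_{p<d}4h_{p+1}\sum_{\text{pins of level }p+1}\bar g^2. \tag{26}$$

Put $E_p=h_p|\zeta^{(p)}|^2$. The sequence $\zeta^{(1)}$ is supported on at most $N$ consecutive indices, so $E_1\le CN^2\Omega$.

The pins of level $p+1$ are $2N$ indices apart, and every index in the support of $\zeta=\zeta^{(p+1)}$ is within $2N+1$ of a pin. Summing differences from the nearest pin and using the Cauchy–Schwarz inequality, we get

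$$|\zeta|^2\le CN^2\sum_i(\zeta_{i+1}-\zeta_i)^2+CN\sum_{\rm pins}\big(\bar g^2+\bar\tau_{\rm pin}^2\big).$$

By (21), $\sum\bar\tau_{\rm pin}^2\le|\zeta^{(p)}|^2$. Since $Nh_{p+1}=h_p$, inequality (26) now yields

$$E_{p+1}\le CN^2\Omega+CE_p .$$

Thus $E_p\le CN^2\Omega$ for all $p$, and

$$|\bar\tau|^2\le\sum_pE_p/h_p\le CN^{d+2}\,\Omega\le Cs^{1+2/d}\,\Omega .\qquad ■$$

### 6.5. The lower bounds and the role of the assumptions

**Theorem 6.1** *In each statement below the horizon has length one, and $M$ and $c>0$ are independent of $s$.*

*(a) Let either $k=4$ and $U=[-1,1]$, or $k=2$ and $U=[-1,1]^2$. There is a fixed autonomous polynomial system which, for every $s\ge16$ and suitable boundary data, has a regular minimizer with $s$ switchings satisfying $(A_k)$ and*

$$\Omega\ge c\,s^{1-k}|\bar\ell|^2\ \text{ on the critical cone},\qquad D^i\ge c\,s^{1-k}\ \text{ for all }i,$$

$$e_j\ge c\,\frac s{j^k}\quad(j\le s/2),\qquad \tilde e_j\ge c\,\frac s{j^k}\quad(j\le s-2).$$

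*(b) For every $\epsilon>0$ there are a polyhedron and an autonomous polynomial system, of dimensions depending on $\epsilon$, with the following property. For arbitrarily large $s$ and suitable boundary data, the system has a regular minimizer with $s$ switchings satisfying $(A_2)$ and $\Omega\ge c\,s^{-1-\epsilon}|\bar\tau|^2$ on the critical cone.*

*(c) For $k=2,3,4$ and every $s$, some scalar system depending on $s$ has a regular minimizer with $s$ switchings satisfying $(A_k)$ and $\Omega=2\pi s^{1-k}|\bar\tau|^2$.*

*Proof.* Part (c) is Section 6.1. Part (b) is Proposition 6.1 with $2/d\le\epsilon$. Sections 6.2 and 6.3 prove (a), except for the bound on $\tilde e_j$. For $j\le s/2$, that bound follows from the one for $e_j$ and from $|\bar\ell|\le2|\bar\tau|$. For $s/2<j\le s-2$, it follows from coercivity on $\mathcal N$, which has dimension $s-2$. ■

The condition $D^i\ge0$ cannot be dropped when $k\ge3$. Consider the cost $\frac12\int x^2dt$ with $\dot x=u\in[-1,1]$. The function $x_1$ of Section 6.2 is stationary for the induced problem, with $\sigma=\frac12t(1-t)$ on $[0,1]$ and $D^i=-1$. In the variables $\eta_i$, the forms $\Omega$ and $|\bar\ell|^2$ on $\mathcal N$ have symbols $\frac12(1+\xi)$ and $1-\xi^2$. After rescaling, $\Omega\ge|\bar\ell|^2/(4s)$. This trajectory violates the minimum principle, and its margin exceeds the bound (13) for $k=4$ by a factor of order $s^2$.

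The index assumption cannot be dropped from Theorem 5.1 when $k=2$. Take $\mu=s$ in Section 6.3, so that the rescaled coefficient is $1$. For $\xi\le0$, the symbol of $\Omega$ in (22) is at least $2(s-1)\xi^2$. After rescaling, at least $s/2-3$ eigenvalues are therefore no smaller than $1$, although the minimum principle holds.

One case is not settled here. For a fixed polynomial system with scalar control, we do not know the best possible margin relative to $|\bar\tau|^2$. Theorem 4.1 bounds it by $Cs^{-3}$. Example (18) achieves $cs^{-5}$, since $|\bar\tau|\le Cs|\bar\ell|$.

## References

Agrachev, A.A. (2019) Spectrum of the second variation. *Proceedings of the Steklov Institute of Mathematics* **304**; arXiv:1807.10527.

Agrachev, A.A. and Gamkrelidze, R.V. (1990) Symplectic geometry for optimal control. In: H.J. Sussmann, ed., *Nonlinear Controllability and Optimal Control*. Marcel Dekker, New York, 263–277.

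Agrachev, A.A. and Motta, M. (2026) Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434.

Agrachev, A.A. and Sigalotti, M. (2003) On the local structure of optimal trajectories in $\mathbb R^3$. *SIAM J. Control and Optimization* **42**, 513–531.

Agrachev, A.A., Stefani, G. and Zezza, P.L. (2002) Strong optimality for a bang–bang trajectory. *SIAM J. Control and Optimization* **41**, 991–1014.

Baranzini, S. (2023) Operators arising as second variation of optimal control problems and their spectral asymptotics. *J. Dynamical and Control Systems* **29**.

Fuller, A.T. (1960) Relay control systems optimized for various performance criteria. *Proceedings of the First IFAC Congress*, Moscow.

Goh, B.S. (1966) Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control* **4**, 716–731.

Maurer, H., Büskens, C., Kim, J.-H.R. and Kaya, C.Y. (2005) Optimization methods for the verification of second-order sufficient conditions for bang-bang controls. *Optimal Control Applications and Methods* **26**, 129–156.

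Milyutin, A.A. and Osmolovskii, N.P. (1998) *Calculus of Variations and Optimal Control.* American Mathematical Society, Providence.

Osmolovskii, N.P. and Maurer, H. (2005) Equivalence of second order optimality conditions for bang-bang control problems. Part 1: Main results. *Control and Cybernetics* **34**, 927–950.

Osmolovskii, N.P. and Maurer, H. (2007) Equivalence of second order optimality conditions for bang-bang control problems. Part 2: Proofs, variational derivatives and representations. *Control and Cybernetics* **36** (1).

Sigalotti, M. (2005) Local regularity of optimal trajectories for control problems with general boundary conditions. *J. Dynamical and Control Systems* **11**, 91–123.

Speyer, J.L. and Evans, R.T. (1984) A second variational theory for optimal periodic processes. *IEEE Transactions on Automatic Control* **29**, 138–148.

Stoll, M. (1998) On the asymptotics of the growth of 2-step nilpotent groups. *J. London Mathematical Society* **58**, 38–48.
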